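# A threshold theorem for the QAOA: noise-induced barren plateaus are unavoidable only at infinite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Pauli noise flattens the entire cost landscape of a deep variational circuit. Such noise drives qubits to infinite temperature, which physical relaxation does not. We show that this difference is decisive even for the Quantum Approximate Optimization Algorithm (QAOA) on unweighted, bounded-degree MaxCut. For every non-unital single-qubit Lindbladian, we prove that below a constant noise rate the QAOA can correct its own errors. It needs no mid-circuit measurement, reset or local addressing, and its angles are periodic and independent of the instance. Given any MaxCut instance and any quantum algorithm for it, we construct a nearly equivalent instance on which the noisy QAOA matches that algorithm at every sufficiently large depth. Estimating the noisy cost to constant precision is therefore BQP-hard at finite temperature, although it is classically easy at infinite temperature. On suitable instances the landscape has no barren plateau, and random search finds cuts that are classically intractable unless factoring is easy. Gradients in early layers can also survive to exponential depth.

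## I. Introduction

Can a deep Variational Quantum Algorithm (VQA) do anything useful when the noise rate does not shrink with the problem size? Wang et al. [1] gave a strong reason to think that it cannot. Under local Pauli noise, every partial derivative of the cost decays exponentially with depth, at every point of the landscape. They called this a Noise-Induced Barren Plateau (NIBP). Their leading example was the QAOA [2], and they showed that correlating parameters does not help. Related entropy arguments restrict the depth of noisy computation [3] and the quality of noisy optimization [4, 5].

Reference [1] left open the case of non-unital noise, which includes the energy relaxation of real qubits. Two lines of work bear on it. The first studies variational circuits directly. There, gradients need not vanish [6, 7], in agreement with hardware data [8]. With independent random gates, however, only the last logarithmically many layers matter, and local costs can be estimated classically on average [6]. This suggests that depth remains useless.

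The second line studies circuits designed gate by gate. The quantum refrigerator of Ben-Or, Gottesman and Hassidim [9], extended to lattices by Shtanko and Sharma [10], extracts fresh ancillas from non-unital noise and uses them for fault tolerance. Reference [10] notes that it is unclear whether circuits exploiting dissipation in this way can be learned efficiently.

Neither line settles the case of the QAOA. Its gates are not independent, and they cannot be chosen individually. Each round has two global angles, all couplings act together, and the Hamiltonian that drives the circuit is also the one being optimized. Noiseless alternating ansatzes can be universal [11], and fault tolerance with restricted control has been designed for special architectures [12]. We know of no threshold theorem that uses only the two MaxCut Hamiltonians, with the ambient noise as the only entropy sink.

In this work we prove such a theorem (Theorem 1). It holds at every finite temperature, with a threshold that depends on the noise generator. The graph carries the description of a computation, and a fixed periodic sequence of angles executes it fault-tolerantly. The sequence is robust, so the good angles fill a constant fraction of a parameter space of constant dimension and can be found efficiently. The instances are engineered and the constants are far from practical. The result concerns what noise can rule out.

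We first give the framework and the main theorem. We then treat gradients in early layers and noise of arbitrary strength, and finally derive consequences for training and for approximating MaxCut. Complete proofs are in the Supplementary Information.

## II. Results

### A. General framework

Let $G=(V,E)$ be a simple graph with $n$ vertices, no isolated vertices, and maximum degree at most $\Delta$. Put
$$H_P=\sum_{uv\in E}Z_uZ_v,\qquad H_X=\sum_{v\in V}X_v .$$
A round of the QAOA applies $e^{-i\gamma H_P}$ and then $e^{-i\beta H_X}$. We split $E$ in any way into $\Delta+1$ matchings, some possibly empty, so that a round consists of $\Delta+2$ layers of native gates.

As in Ref. [1], a channel $\mathcal N$ acts on every qubit after every layer, whatever the angles. We take
$$\mathcal N=e^{p\mathcal L},$$
where $p>0$ is the noise rate and $\mathcal L$ is a single-qubit Lindbladian. We call $\mathcal L$ *relaxing* if $e^{t\mathcal L}$ sends all states to one state $\sigma$ as $t\to\infty$. The noise has *infinite temperature* if $\sigma=\mathbb 1/2$ and *finite temperature* otherwise.

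Every non-unital $\mathcal L$ is relaxing at finite temperature, because non-unital qubit channels are strict contractions [9]. Examples include amplitude damping and thermal $T_1/T_2$ relaxation, with any Pauli noise added.

For a cut $z$, let $\operatorname{val}_G(z)\in[0,1]$ be the fraction of edges that it cuts, and let $\operatorname{opt}(G)$ be the maximum value. For weighted graphs we use the fraction of the total weight. The noisy cost $\widetilde C$, which is to be maximized, is the expected value of the cut obtained by measuring all qubits at the end.

We mostly use correlated parameters. A point $\boldsymbol\theta\in(\mathbb R/\pi\mathbb Z)^{2K}$ specifies $K$ rounds, and $\widetilde C_t(\boldsymbol\theta)$ is the cost after $t$ repetitions of these rounds.

A *cut circuit* $Q$ for a weighted graph $G_0$ is a noiseless unitary circuit over the finite universal gate set of Ref. [13]. It acts on $|0\cdots0\rangle$ and has one measured output qubit for each vertex of $G_0$.

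### B. General analytical results

**Theorem 1 (Threshold theorem for the QAOA).** *Let $\mathcal L$ be relaxing at finite temperature, and let $0<\varepsilon<1$. There are $\Delta$ and $p_0>0$ such that, for every $p\in(0,p_0]$, there are a period $K$ and a nonempty open set $\Theta\subset(\mathbb R/\pi\mathbb Z)^{2K}$ with the following property.*

*Given a weighted graph $G_0$ and a cut circuit $Q$, a classical randomized polynomial-time algorithm constructs a simple unweighted graph $G$, with $n$ vertices and degree at most $\Delta$. With probability at least $0.99$, both of the following hold.*

*(a) We have $|\operatorname{opt}(G)-\operatorname{opt}(G_0)|\le\varepsilon$. Any cut $z$ of $G$ can be converted in polynomial time into a cut of $G_0$ of value at least $\operatorname{val}_G(z)-\varepsilon$.*

*(b) Suppose that the output of $Q$ has value in $[f_1,f_2]$ with probability at least $1-\varepsilon^2/100$. Then, for every $\boldsymbol\theta\in\Theta$, every $t\ge n$ and every input state, the noisy QAOA on $G$ outputs a cut with value in $[f_1-\varepsilon,f_2+\varepsilon]$ with probability at least $1-\varepsilon$.*

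None of $\Delta$, $p_0$, $K$ and $\Theta$ depends on $G_0$ or $Q$. There is also no upper limit on $t$, since the circuit keeps recomputing its answer.

Together with the entropy bound of Ref. [1], the theorem gives a dichotomy.

**Corollary 1 (Temperature dichotomy).** *Let $\mathcal L$ be relaxing.*

*(i) At infinite temperature, for every $p>0$ there is $q<1$ such that, after $L$ layers and for all angles,*
$$|\widetilde C-\tfrac12|\le\sqrt{\Delta+1}\;q^{cL},\qquad c=1/(2\ln2).$$
*For fixed $p$ and $\Delta$, the cost can be estimated to any constant precision in classical polynomial time, at every depth.*

*(ii) At finite temperature, there is a $\Delta$ such that, for every sufficiently small $p>0$, some fixed $\boldsymbol\theta$ makes it BQP-hard under randomized reductions to decide whether $\widetilde C_n(\boldsymbol\theta)\ge0.8$ or $\widetilde C_n(\boldsymbol\theta)\le0.2$.*

Part (i) follows from known arguments [1, 4, 5] and is included for comparison.

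One might still expect a weaker NIBP, in which a derivative decays with the number of layers that follow it. This is what happens on average for random gates [6]. For the QAOA, no such bound holds across the landscape.

**Theorem 2 (Gradients at exponential depth).** *Let $\mathcal L$ be relaxing at finite temperature. There are $\Delta$, $p_0>0$ and an infinite family of graphs of degree at most $\Delta$ such that, for each $p\in(0,p_0]$, there are constants $K,c_1,c_2>0$ with the following property. Consider $t\le e^{c_1n}$ blocks of $K$ rounds, with all angles treated as separate parameters. For every block index $u$ with $\log_2n\le u\le t$, some angle $\theta$ of block $u$ satisfies*
$$|\partial_\theta\widetilde C|\ge c_2$$
*at some point of the landscape.*

Both theorems require weak noise. The general ansatz of Ref. [1] allows arbitrary fixed unitaries inside a layer, and for that ansatz the requirement can be dropped.

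**Proposition 1 (Noise of any strength).** *Let $\mathcal N$ be a qubit channel that is neither unital nor constant, acting on every qubit before and after each layer. There are $c_3,c_4>0$ such that, for all large even $n$ and all $L\le e^{c_3n}$, some $L$-layer ansatz has $\max_\theta|\partial_\theta\widetilde C|\ge c_4$ for a parameter $\theta$ in its first layer. The input is a product state, the cost is the expectation of a single-qubit Pauli operator, and $\theta$ multiplies a sum of $n/2$ SWAP operators.*

### C. Application-specific analytical results

We now turn to training. Write $\operatorname{vol}$ for the uniform probability measure on the parameter torus.

**Corollary 2 (Trainability).** *In Theorem 1(b), suppose that $f_1\ge\frac12+4\varepsilon$. There is $c_5>0$, independent of $G_0$, $Q$ and $t\ge n$, such that for uniformly random $\boldsymbol\theta$,*
$$\operatorname{Var}[\widetilde C_t]\ge c_5,\qquad \sum_{j=1}^{2K}\operatorname{Var}[\partial_j\widetilde C_t]\ge4c_5 .$$
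*Moreover, take one shot at each of $\lceil\ln(1/\varepsilon)/\operatorname{vol}\Theta\rceil$ random parameter points. The best cut observed has value at least $f_1-\varepsilon$ with probability at least $1-2\varepsilon$.*

The number of circuit runs is thus independent of the problem size. Under Pauli noise, correlated parameters do not remove an NIBP [1]. Here a fixed number of them controls a deep computation.

Fault-tolerant computers are known to have an approximation advantage on instances that encode factoring [14, 15]. Theorem 1 transfers Szegedy's version of this argument [15] to the deep noisy QAOA, with an arbitrarily small loss in the gap.

**Corollary 3 (Example: MaxCut).** *Let $0<\zeta\le0.02$. Take the constants of Theorem 1 for $\varepsilon=\zeta/20$, and fix $\boldsymbol\theta\in\Theta$. Suppose that a classical randomized polynomial-time algorithm finds, on every graph of degree at most $\Delta$ and with probability at least $2/3$, a cut of value at least*
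$$\left(\tfrac{16}{17}+\zeta\right)\widetilde C_n(\boldsymbol\theta).$$
*Then integers can be factored in classical randomized polynomial time. The hard instances also satisfy Corollary 2.*

The ratio $16/17$ is the hardness line drawn in the MaxCut numerics of Ref. [1].

## III. Discussion

Among weak relaxing noise processes, an NIBP is forced on the QAOA exactly when the temperature is infinite. At any other temperature, one family of instances combines a constant noise rate, unlimited depth, efficient training and, if factoring is hard, classical intractability. A general limitation on deep noisy VQAs must therefore use more than the presence of noise and the form of the ansatz.

There is no conflict with the shallowness of random circuits [6]. If every layer is drawn independently, a long error-correcting sequence is exponentially unlikely. If one period is drawn and then repeated, it has constant probability. Our results are also distinct from factoring within the logarithmic depth that depolarizing noise permits [16].

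The results have three main limitations.

- The graph contains the algorithm $Q$, although the control structure accounts for only a small fraction of its edges. We claim nothing about typical graphs or geometrically local hardware.
- The threshold depends on $\mathcal L$ and $\varepsilon$, and the value we obtain tends to zero as the temperature grows.
- The volume of $\Theta$ is constant but extremely small. Corollary 2 concerns random search and does not show that gradient descent converges from most starting points.

It remains open whether the threshold can be made independent of temperature, and whether natural instances show any of this self-correction.

## IV. Methods

### A. Outline of the proof of Theorem 1

**Addressing.** At $\gamma=\pi/2$, the problem unitary applies $Z$ to the vertices of odd degree. Repeating this operation inside spin echoes separates further classes of vertices. Parity splitting of this kind was used to compute the Lie algebra of the QAOA in Ref. [17]. We attach short paths to the vertices so that any bounded colouring can be addressed exactly, by a pulse sequence that does not depend on the graph.

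**Cooling.** Each gate of the computation receives its own clique of qubits, including a small bath. The bath relaxes between uses, and compressing it supplies the purity needed for an irreversible gate, as in Refs. [9, 18]. All QAOA unitaries commute with $X^{\otimes n}$, so the compression must respect this symmetry.

**Faults.** An error during a pulse spreads over a bounded neighbourhood, and a bath remembers errors from earlier steps. The resulting faults are neither stochastic nor independent. We show that the sum of all terms in which $j$ specified gates fail has norm at most $\eta^j$, for an arbitrarily small constant $\eta$. Inclusion–exclusion, in the manner of Ref. [19], then lets us use the fault-tolerant circuits of Aharonov and Ben-Or [13].

**Readout.** The cost counts every edge, including those of the control structure. We copy the answer onto $N$ vertices with $O(N)$ noisy gates, using majority votes on expanders as in Ref. [20]. These vertices carry a sparse random blow-up of $G_0$, which contains almost all the edges. The pulses cancel those edges exactly, and the size of the addressing paths does not depend on their number. This prevents a circular choice of constants.

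### B. Outline of the proof of Theorem 2

Two loops of majority gates each store a bit for exponential time. Most edges join the two loops, so the cost records whether the bits agree. Changing the angles of a single block flips one bit, and the mean value theorem gives the gradient.

---

# Supplementary Information

Note 1 contains definitions, quoted results and basic lemmas. Note 2 shows that the noisy QAOA simulates networks of gates with controlled faults. Notes 3 and 4 prove the theorems, Note 5 proves the corollaries, and Note 6 proves Proposition 1.

## Supplementary Note 1 – Preliminaries

### A. Definitions

**Gates.** A *gate* is a channel $\Lambda$ from $i\ge0$ qubits to $o\ge0$ qubits that is covariant under the global flip:
$$\Lambda(X^{\otimes i}\rho X^{\otimes i})=X^{\otimes o}\Lambda(\rho)X^{\otimes o}.$$
We use three families of gates.

1. The *source* has no input and outputs $\mathbb 1/2$.
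2. A *classical gate* has Kraus operators $|\phi(z)\rangle\langle z|$, where complementing all inputs of $\phi$ complements all its outputs. Examples are copying, negation, parity of three bits, and majority with ties broken by the first input.
3. A *paired gate* implements an arbitrary channel. Identify a pair of qubits with a logical qubit and a gauge qubit through $|z,z'\rangle\mapsto|z\oplus z'\rangle|z'\rangle$. The gate applies the channel to the logical qubits, discards the gauge inputs and outputs maximally mixed gauge qubits. It is covariant because $X\otimes X$ acts only on the gauge qubit.

**Networks.** A *network of period $M\ge2$* consists of nodes and wires. Each node has a *phase* in $\mathbb Z_M$ and a *kind* from a fixed finite list. The kind specifies numbered input and output ports and a finite set of allowed gates.

Each port carries one wire. A wire leaves an output port of a node of some phase $s$. It either enters an input port of a node of phase $s+1$ or is terminal. A kind may designate at most one output port as *exposed*, and the wire at such a port must be terminal.

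A *program* chooses an allowed gate for each kind at each step $s=1,2,\ldots$. At step $s$, all nodes of phase $s\bmod M$ *fire*, meaning that they apply their gates. A *computation* $\mathcal C$ is a finite set of firings at steps $s\ge M$. Its *output wires* are those that it writes at its last step.

**Branches.** Let $F\subseteq\mathcal C$ be a set of faulty firings. An *$F$-branch* is a vector on the output wires obtained by composing:

- a Kraus operator for each firing outside $F$;
- an arbitrary linear operator for each firing in $F$;
- an arbitrary vector for each input not supplied by $\mathcal C$ in the preceding step;
- an arbitrary linear functional for each output before the last step that $\mathcal C$ does not read in the next step.

We use the same term for ordinary layered circuits. For paired gates, all branches lie in the span of the logical branches tensored with the gauge space. For classical gates, they lie in the span of the strings obtained by classical evaluation with arbitrary outputs at the faulty gates.

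**Weights.** Fix $\eta\in(0,1)$. An *event* $\mathcal B$ is a family of fault sets. Its indicator has a unique expansion $\mathbf 1[F\in\mathcal B]=\sum_Ic_I\,\mathbf 1[I\subseteq F]$. Its *weight* is
$$\|\mathcal B\|=\sum_I|c_I|\,\eta^{|I|}.$$

### B. Quoted results

**Fact 1 (Sparse faults give sparse errors [13]).** *There are constants $m,h,a_0$ and a CSS code, encoding one qubit in $m$ and correcting $h+1$ errors, with the following property. Let a unitary circuit with $s_0$ locations prepare $\psi$, and let $\bar\psi$ be the $r$-fold concatenated encoding of $\psi$. In time $\operatorname{poly}(s_0,a_0^r)$ one can construct a layered circuit $Q_r$ over a fixed finite set of preparations, discards and unitaries, including the identity. Its locations are the leaves of $s_0$ trees of height $r$, with at most $a_0$ children per vertex.*

*Call a leaf bad if it lies in $F$, and an internal vertex bad if at least two of its children are bad. If no root is bad, every $F$-branch of $Q_r$ lies in*
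$$\mathcal S(\bar\psi)=\operatorname{span}\{P\bar\psi:\ P\text{ is a Pauli operator with sparse support in every code block}\}.$$

To define sparseness, view a code block as the leaves of an $m$-ary tree of height $r$. Mark the leaves in the support, and mark an internal vertex if more than $h$ of its children are marked. The support is *sparse* if the root is unmarked.

Reference [13] states the conclusion as a sparse deviation from the ideal state, for arbitrary operations at the faulty locations. The form above follows by expanding faults in Pauli operators.

**Fact 2 (Expanders [21]).** *There is a constant $d$ such that, for every $j\ge0$, one can construct in time $\operatorname{poly}(2^j)$ a $d$-regular multigraph $\Gamma_j$ on $2^j$ vertices whose normalized adjacency matrix has norm at most $1/6$ on vectors of sum zero.*

**Fact 3 (Hardness of MaxCut [22]; see [15] on witnesses).** *For every language in NP and every $\delta>0$, a polynomial-time map sends each input to a weighted graph $G_0$ and a number $f$. For a yes-instance, a cut of value at least $f$ can be computed in polynomial time from a witness. For a no-instance, $\operatorname{opt}(G_0)\le(16/17+\delta)f$.*

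### C. Useful lemmas

For disjoint vertex sets $S$ and $T$, let $X_S=\sum_{v\in S}X_v$. Let $H_{S,T}$ be the sum of $Z_uZ_v$ over the edges between $S$ and $T$.

**Supplementary Lemma 1 (Exact addressing).** *Colour the vertices of a graph arbitrarily with colours $1,\ldots,\chi$. To each vertex of colour $j$, attach two pendant paths with $2$ and $j+2$ new vertices. Attach one more pendant vertex if its degree would otherwise be even. Call the resulting graph $G$.*

*If $S$ and $T$ are disjoint unions of colour classes, then $e^{-i\varphi X_S}$ and $e^{-i\varphi H_{S,T}}$ are noiseless QAOA circuits on $G$, up to a phase. Their angle sequences depend only on $\chi$, the chosen colours and $\varphi$.*

*Proof.* Call $H$ *available* if every $e^{-i\varphi H}$ has such an implementation. Real linear combinations of commuting available operators are available. So are conjugates of available operators by implementable unitaries.

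Since $e^{-i\pi Z_uZ_v/2}=-iZ_uZ_v$, the unitary $e^{-i\pi H_P/2}$ is proportional to the product of $Z_v$ over the set $\mathrm{Odd}$ of vertices of odd degree. It conjugates $H_X$ to $H_X-2X_{\rm Odd}$. Hence $X_{\rm Odd}$ and $X_{\rm Even}$ are available.

Suppose that $S,T$ are disjoint and $X_S,X_T$ are available. The flip $P_S=\prod_{v\in S}X_v$ is then implementable, as is $P_T$. Therefore
$$H_{S,T}=\tfrac14\left(H_P-P_SH_PP_S-P_TH_PP_T+P_SP_TH_PP_SP_T\right)$$
is available. Let $T[S]$ be the set of vertices of $T$ with an odd number of neighbours in $S$. Conjugation by $e^{-i\pi H_{S,T}/2}$ sends $X_T$ to $X_T-2X_{T[S]}$. Thus $X_{T[S]}$ and $X_{T\setminus T[S]}$ are available.

The vertices of even degree are exactly the path vertices other than the free ends. Each original vertex has two such neighbours, each free end has one, and each extra pendant vertex has none. So $Y_0=\mathrm{Odd}[\mathrm{Even}]$ is the set of free ends. Inductively,
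$$Y_{i+1}=\big(\mathrm{Even}\setminus(Y_1\cup\dots\cup Y_i)\big)[Y_i]$$
is the set of path vertices at distance $i+1$ from the free end of their path. The class of colour $j$ is $\mathrm{Odd}[Y_{j+1}]$. Summing over colours and applying the formula for $H_{S,T}$ completes the proof. ∎

The next lemma also follows from the classification in Ref. [23]. We include a direct proof.

**Supplementary Lemma 2 (Control of a clique).** *Let $W$ be a unitary on $w$ qubits that commutes with $X^{\otimes w}$. After adding one spare qubit, $W\otimes\mathbb 1$ is, up to a phase, a finite product of unitaries $e^{-i\varphi X_i}$ and $e^{-i\varphi Z_iZ_j}$.*

*Proof.* Such products form the connected group whose Lie algebra is generated by the $X_i$ and $Z_iZ_j$. Write $W=e^{-iH}$ with $H$ commuting with $X^{\otimes w}$. It suffices to generate every nonidentity Pauli string that has an even number of letters in $\{Y,Z\}$ and at least one identity letter.

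Commutation with $X_i$ exchanges $Y$ and $Z$ at site $i$. Commutation with $Z_iZ_j$ gives the reversible moves
$$(X,\mathbb 1)\leftrightarrow(Y,Z),\qquad (X,Z)\leftrightarrow(Y,\mathbb 1).$$
If the string has no $Y$ or $Z$, the first move creates two such letters. The second move then removes each $X$. While at least four nonidentity letters remain, apply the first move backwards and remove the new $X$. This ends at a generator $Z_iZ_j$, and all the moves can be reversed. ∎

**Supplementary Lemma 3 (Gates from a bath).** *Fix $\sigma\ne\mathbb 1/2$, a finite set of gates and $\eta>0$. There are $k$ and a $k$-qubit state $\sigma'$ with $\|\sigma'-\sigma^{\otimes k}\|_1\le\eta/8$ such that the following holds. For each gate $\Lambda$, there is a unitary $W_\Lambda$ on separate input, output and bath registers that commutes with the global flip and satisfies*
$$W_\Lambda(\psi_{\rm in}\otimes\omega_{\rm out,bath})=\sum_j(A_j\psi)_{\rm out}\otimes(J_j\omega)_{\rm in,bath}\tag{S1}$$
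*for all $\psi$ and all $\omega\in\mathcal H_{\rm out}\otimes\operatorname{supp}\sigma'$. Here the $A_j$ are Kraus operators of $\Lambda$ and the $J_j$ are linear maps.*

*Proof.* The entropy $S(\sigma)$ is less than one bit. For large $k$, the state $\sigma^{\otimes k}$ is therefore within $\eta/8$ of a state $\sigma'$ supported on a typical subspace $T$ of dimension at most $2^{k(1+S(\sigma))/2}$. The space $T'=T+X^{\otimes k}T$ is flip-invariant and has dimension $o(2^k)$.

The Choi matrix of $\Lambda$ commutes with the flip. Thus $\Lambda$ has at most $2^{i+o}$ Kraus operators that satisfy $X^{\otimes o}A_j=\pm A_jX^{\otimes i}$.

Choose isometries $J_j:\mathcal H_{\rm out}\otimes T'\to\mathcal H_{\rm in}\otimes\mathcal H_{\rm bath}$ with orthogonal ranges, each intertwining the flips with the same sign as $A_j$. This is possible for large $k$, because each flip eigenspace of the target has dimension at least $2^{k-1}\ge2^{i+2o}\dim T'$.

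Equation (S1) now defines an isometry on a flip-invariant subspace, and it commutes with the flip. Extend it to a unitary within each flip eigenspace. ∎

**Supplementary Lemma 4 (Combining events).** *Let $\mathcal B_1,\ldots,\mathcal B_N$ depend on disjoint sets of firings.*

*(i) Their union has weight at most $\prod_i(1+\|\mathcal B_i\|)-1$.*

*(ii) If each has weight at most $w$, the event that at least $j\ge1$ of them occur has weight at most $\binom Njw^j(1+w)^{N-j}$.*

*(iii) If also $w\le\alpha/2$ and $0<\alpha\le1/4$, the event that more than $\alpha N/2$ of them occur has weight at most $(15w/\alpha)^{\lfloor\alpha N/2\rfloor+1}$.*

*Proof.* The weighted sum of absolute coefficients is subadditive, and it is multiplicative for functions of disjoint variables. Write $b_i$ for the indicators. Part (i) follows by expanding $1-\prod_i(1-b_i)$.

For (ii), let $e_u$ be the elementary symmetric polynomial of degree $u$. Inclusion–exclusion gives
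$$\mathbf 1\Big[\sum_ib_i\ge j\Big]=\sum_{u\ge j}(-1)^{u-j}\binom{u-1}{j-1}e_u(b_1,\ldots,b_N).$$
Now use $\binom{u-1}{j-1}\binom Nu\le\binom Nj\binom{N-j}{u-j}$.

For (iii), take $j=\lfloor\alpha N/2\rfloor+1$. Then $\binom Nj\le(2e/\alpha)^j$ and $(1+w)^N\le e^j$, and $2e^2<15$. ∎

A *broadcast of height $b$* has $2^j$ nodes at level $j$, for $0\le j\le b$. The node at level $0$ copies its single input. Node $v$ at level $j+1$ takes the majority of the $d$ neighbours of $\lfloor v/2\rfloor$ in $\Gamma_j$. Each node outputs $2d$ copies of its result, except that nodes at the last level output one or two copies as needed. The broadcast is *bad* if, at some level, more than a fraction $\alpha/2$ of the nodes are faulty.

**Supplementary Lemma 5 (Broadcasting).** *Let $0<\alpha\le1/4$. If a broadcast is not bad, at most a fraction $\alpha$ of the nodes at each level output a value different from the input bit. The weight of the bad event tends to zero as $\eta\to0$, uniformly in $b$.*

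*Proof.* Suppose that a fraction $\mu\le1/4$ of a level is wrong. By Fact 2 and Chebyshev's inequality, the fraction of vertices with at least half of their neighbours wrong is at most $(\mu/36)/(1/4)^2\le\mu/2$. The wrong fraction at the next level therefore satisfies
$$\mu'\le\mu/2+\alpha/2.\tag{S2}$$
This proves the first claim by induction. By Supplementary Lemma 4, for small $\eta$ the weight is at most
$$\exp\Big(\sum_{j\ge0}(15\eta/\alpha)^{\lfloor\alpha2^j/2\rfloor+1}\Big)-1,$$
which tends to zero by dominated convergence. ∎

## Supplementary Note 2 – Simulation of networks by the noisy QAOA

**Supplementary Lemma 6 (Simulation).** *Fix a relaxing $\mathcal L$ at finite temperature, a finite list of kinds and $\eta\in(0,1)$. There are integers $M\ge2$ and $C_0$ with the following properties.*

*(i) Take a network of period $M$ with $g$ nodes. Take also a simple graph of degree at most $\Delta_1$ on its exposed wires, and call its edges core edges. One can efficiently construct a simple graph $G$ whose vertices include the wires and whose edges include the core edges. It has at most $C_0g$ vertices, at most $C_0g$ other edges, and degree at most $\Delta=C_0+\Delta_1$.*

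*(ii) For every $\Delta_1$ there is $p_0>0$ such that each $p\in(0,p_0]$ admits a tolerance $\xi>0$ and a translation of program steps into $K_0$ rounds each. The angles for step $s$ depend only on $s\bmod M$ and on the gates chosen at that step. Neither $\xi$ nor the translation depends on the network.*

*Run the noisy QAOA on $G$ from any state, with all angles within $\xi$ of the translated program. Let $\rho$ be the state after the last step of a computation $\mathcal C$. Let $\mathcal B$ be an event, and let $\Pi$ be a projector on the output wires whose range contains every $F$-branch with $F\notin\mathcal B$. Then*
$$\operatorname{Tr}[(\mathbb 1-\Pi)\rho]\le\|\mathcal B\|.\tag{S3}$$

*(iii) The same bound holds if, just after some step, a projector is applied to wires written by $\mathcal C$ at that step. The projector is applied both to the branches and, without renormalization, to the state.*

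*Proof.* **Constants.** Take $k$ and $\sigma'$ from Supplementary Lemma 3. Write $\mathcal R_\sigma$ for the channel that replaces its input by $\sigma$, and let $i_0$ bound the number of inputs of a node. Choose $\tau>0$ and then $M\ge2$ such that
$$i_0\|e^{t\mathcal L}-\mathrm{id}\|_\diamond\le\frac\eta8\quad(t\le2\tau),\qquad k\|e^{t\mathcal L}-\mathcal R_\sigma\|_\diamond\le\frac\eta8\quad(t\ge M\tau).\tag{S4}$$

**The graph.** Use one qubit for each wire. Give each node $k$ private bath qubits and one private spare qubit. Join all the qubits of a node, including its wires, into a clique, and add the core edges.

Call two nodes adjacent if they share a wire. Greedily assign boundedly many labels so that nodes at distance one or two have different labels. The *type* of a node consists of its kind, phase and label. Number the qubits of each node, with its ports first, and let $S_{\kappa,i}$ be the set of $i$-th qubits of the nodes of type $\kappa$.

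Colour each qubit by the set of pairs $(\kappa,i)$ for which it lies in $S_{\kappa,i}$. Attach the paths of Supplementary Lemma 1. The number of possible colours depends on neither the network nor $\Delta_1$. This proves (i).

**The pulses.** Fix a type $\kappa$ and indices $i\ne j$. Nodes of type $\kappa$ share no qubits, so $S_{\kappa,i}$ and $S_{\kappa,j}$ are disjoint. We claim that the edges between these sets are exactly those inside individual nodes of type $\kappa$. A clique edge between qubits of two different such nodes would put those nodes within distance two. A core edge is impossible because at most one of the positions $i,j$ is exposed.

Supplementary Lemma 1 therefore applies $e^{-i\varphi X_i}$ or $e^{-i\varphi Z_iZ_j}$ to all nodes of type $\kappa$ at once. Treating the types in turn and using Supplementary Lemma 2, we obtain $\ell$ noiseless rounds that implement
$$V_s=\bigotimes_{\text{nodes firing at step }s}W_\Lambda$$
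up to a phase. After padding, $\ell$ is the same at every step. It is independent of $p$ and of the network.

Translate step $s$ into $R=\lceil\tau/((\Delta+2)p)\rceil$ *idle rounds* with zero angles, followed by these $\ell$ *pulse rounds*. For small $p$, the total noise time in the idle rounds is $\tau'=R(\Delta+2)p\in[\tau,2\tau]$.

**Perturbations.** We call the following channels *perturbations*:

- each one- or two-qubit rotation caused by an angle error;
- each use of $\mathcal N$ during the pulse rounds.

Move the perturbations of the pulse rounds to the start of those rounds, by conjugating with the ideal layers. Each remains a channel, keeps its diamond distance from the identity, and acts on at most $B=2^{\ell(\Delta+2)+1}$ qubits. By the same light-cone argument, each qubit lies in boundedly many of their supports.

Step $s$ now consists of idle noise and perturbations, followed by the exact unitary $V_s$. Write perturbation $e$ as $\mathrm{id}+\mathcal E_e$. On any one qubit during any one step, the sum of the norms $\|\mathcal E_e\|_\diamond$ is at most $C(p+R\xi)$. Here $C$ does not depend on $p$, $\xi$ or the network.

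The *window* of a firing at step $s$ consists of its input wires during step $s$ and its bath during steps $s-M+1,\ldots,s$. It ends just before $V_s$. A perturbation *hits* a firing if it acts in that window. Each qubit belongs to at most one window in each step, so a perturbation hits at most $B$ firings. Choose $p_0$, and then $\xi$ as a function of $p$, so that for every firing
$$(2/\eta)^B\sum_{e\text{ hitting it}}\|\mathcal E_e\|_\diamond\le\ln2.\tag{S5}$$

**Expansion.** Expand all the perturbations. In a given term, let $\mathcal A$ be the set of those for which $\mathcal E_e$ is chosen.

Suppose that no member of $\mathcal A$ hits a certain firing of $\mathcal C$. Then only idle noise acts in its window, and all this noise can be postponed until just before $V_s$. By (S4), it equals
$$(e^{\tau'\mathcal L})^{\otimes i}\otimes(e^{M\tau'\mathcal L})^{\otimes k}=\mathrm{id}\otimes\mathcal R_{\sigma'}+\mathcal F,\qquad\|\mathcal F\|_\diamond\le\eta/2.\tag{S6}$$
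Expand (S6) for every such firing. Declare a firing faulty if it is hit by $\mathcal A$ or if $\mathcal F$ is chosen for it. Grouping terms by their fault sets gives $\rho=\sum_F\rho_F$.

**Support of the terms.** We claim that the row and column spaces of $\rho_F$ lie in the span of the $F$-branches, tensored with the space of all other qubits.

This follows for each term by induction over the steps. During a step, the inputs of a nonfaulty firing are untouched until $V_s$, and its bath is in the state $\sigma'$ when $V_s$ acts. By (S1), the firing acts as a sum of Kraus operators from its inputs to its outputs, each tensored with an operator on other qubits.

Everything else in the step is a linear map on the remaining qubits. Such a map is a sum of maps $Y\mapsto A'YA''$. Each of $A'$ and $A''^\dagger$ is a sum of products of operators for the individual faulty firings and an operator on the rest. Wires entering or leaving the computation are handled by expanding them in a basis. These are exactly the operations allowed in an $F$-branch, which proves the claim.

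**Norm of the terms.** Fix $I\subseteq\mathcal C$ and consider $\sum_{F\supseteq I}\rho_F$. Fix also the subset $\mathcal A_1$ of chosen perturbations that hit $I$.

Summing (S6) for the firings outside $I$ restores their idle noise. Summing over the perturbations that do not hit $I$ then restores channels. What remains is a composition of channels, the maps $\mathcal E_e$ for $e\in\mathcal A_1$, and one map $\mathcal F$ for each firing of $I$ not hit by $\mathcal A_1$. There are at least $|I|-B|\mathcal A_1|$ such firings. Hence, by (S5),
$$\Big\|\sum_{F\supseteq I}\rho_F\Big\|_1\le\Big(\frac\eta2\Big)^{|I|}\prod_{e\text{ hitting }I}\Big(1+(2/\eta)^B\|\mathcal E_e\|_\diamond\Big)\le\eta^{|I|}.$$

By the definition of weight, $\|\sum_{F\in\mathcal B}\rho_F\|_1\le\|\mathcal B\|$. By the support claim, the terms with $F\notin\mathcal B$ contribute nothing to the left side of (S3). This proves (ii).

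A projector inserted between steps lies outside every window and does not increase trace norms. The same argument therefore proves (iii). ∎

## Supplementary Note 3 – Proof of Theorem 1

Set $\alpha=\varepsilon/15$. We will choose $\eta\le\varepsilon$ as a function of $\varepsilon$ alone. Supplementary Lemma 6 then gives $M$ and $C_0$. Next choose integers
$$D\ge\max\{4/\alpha^2,\ 3C_0/\alpha\},\qquad\Delta_1\ge3200D/\alpha .$$
Finally take $p_0$, $K_0$ and $\xi$ from the same lemma. The program will be the same at every step, so its translation has period $K=MK_0$. Let $\Theta$ be the open box of radius $\xi$ around that angle sequence.

### A. The network

Normalize the edge weights of $G_0$ so that they sum to one, and discard isolated vertices. Let $\pi_v$ be half the weighted degree of $v$, so that $\sum_v\pi_v=1$.

Let $2^a$ be the least power of two that is at least $2|V(G_0)|$. Assign $2^a$ *groups* to the vertices of $G_0$, giving at least $\lceil\pi_v2^a/2\rceil$ groups to $v$. Append CNOT gates to $Q$ that copy the output for $v$ to one new qubit for each of its groups. Let $\psi$ be the resulting state.

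The network has the following parts.

1. The circuit $Q_r$ of Fact 1, written with paired gates.
2. A decoder for the code block of each group. It is an $m$-ary tree of paired gates. Each reads $m$ logical bits and outputs the bit encoded by the nearest computational-basis codeword.
3. A source followed by a broadcast of height $a$. This supplies a reference bit to every group.
4. For each group, a classical gate that takes the parity of the reference bit and the two bits of the decoded pair.
5. For each group, a broadcast of height $b$ applied to that parity. Its last-level outputs are exposed.

The reference bit is needed because both the QAOA and the noise may be invariant under the global flip.

There are $N=2^{a+b}$ exposed wires. Choose the least $b$ such that $2^b\ge1600D/\alpha$ and parts 1–4 have at most $N$ nodes. The network then has at most $3N$ nodes.

Align the layers so that parts 2 and 3 end together. Assign phases consecutively, with the last layer at phase $0$. There are at most $n$ layers. Thus, for every $t\ge n$, one complete pass through the network is a computation ending at step $tM$.

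### B. The core edges and part (a)

The *cloud* of $v$ is the set of exposed wires in its groups. It has at least $\max\{2^b,\pi_vN/2\}$ elements. Sample a pair of wires by choosing an edge of $G_0$ according to its weight, and then a uniform element of each endpoint's cloud. A given wire occurs with probability at most $4/N$, and a given pair with probability at most $4/(N2^b)$.

For $y\in\{0,1\}^N$, let $\Phi(y)$ be the probability that the sampled pair is cut by $y$. Draw $DN$ independent pairs. By Hoeffding's inequality and a union bound, their cut fraction is within $\alpha$ of $\Phi(y)$ for every $y$, except with probability
$$2^{N+1}e^{-2\alpha^2DN}<0.005.$$

Delete every pair that repeats another pair or has an endpoint in more than $\Delta_1$ pairs. A given pair is deleted with probability at most $4D2^{-b}+8D/\Delta_1\le\alpha/200$. By Markov's inequality, at most a fraction $\alpha$ of the pairs is deleted, except with probability $0.005$.

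Use the remaining pairs as core edges in Supplementary Lemma 6. The other edges number at most $3C_0N\le\alpha DN$. With probability at least $0.99$, therefore, every cut $z$ of $G$ satisfies
$$|\operatorname{val}_G(z)-\Phi(y)|\le3\alpha,\tag{S7}$$
where $y$ is the restriction of $z$ to the exposed wires.

Give each vertex of $G_0$ the bit of an independent uniform element of its cloud. The expected value of this cut is $\Phi(y)$, and the method of conditional expectations finds a cut that is at least as good. Conversely, a cut $x$ of $G_0$ gives a string $y^x$, constant on clouds, with $\Phi(y^x)=\operatorname{val}_{G_0}(x)$. Together with (S7), these facts prove (a).

### C. The encoded computation

Consider the trees of Fact 1. Let $w_j$ be the largest weight of the event that a vertex of height $j$ is bad. We have $w_0=\eta$. Supplementary Lemma 4 gives $w_{j+1}\le C_1w_j^2$ whenever $w_j\le1$, where $C_1=a_0^22^{a_0}$.

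If $\eta\le1/(2C_1)$, then $w_r\le2^{-2^r}$. We can therefore choose $r=O(\log\log(10s_0/\varepsilon))$ so that the event that some root is bad has weight at most $\varepsilon^2/100$. The whole construction then has polynomial size.

Let $\rho_1$ be the actual state just after the last layer of $Q_r$. Let $\Pi_0$ project onto $\mathcal S(\bar\psi)$, tensored with the gauge qubits and all other qubits. Fact 1 and (S3) give
$$\operatorname{Tr}[(\mathbb 1-\Pi_0)\rho_1]\le\varepsilon^2/100.$$

Write $\psi=\psi_++\psi_-$, where $\psi_+$ is the component whose output cut has value in $[f_1,f_2]$. By assumption, $\|\psi_-\|\le\varepsilon/10$. Define $\Pi_1$ like $\Pi_0$, with $\bar\psi_+$ in place of $\bar\psi$.

Level-by-level decoding corrects all sparse errors, so these errors satisfy the Knill–Laflamme conditions. For sparse $P_j$ and arbitrary vectors $\omega_j$ on the other qubits, it follows that
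$$\Big\|\sum_jP_j\bar\psi_-\otimes\omega_j\Big\|=\|\psi_-\|\,\Big\|\sum_jP_j\bar\psi\otimes\omega_j\Big\|.$$
Thus $\|(\mathbb 1-\Pi_1)\Pi_0\|\le\varepsilon/10$. The triangle inequality gives $\|(\mathbb 1-\Pi_1)\rho_1^{1/2}\|_2\le\varepsilon/5$, and hence
$$\|\rho_1-\Pi_1\rho_1\Pi_1\|_1\le2\varepsilon/5.\tag{S8}$$

### D. Readout and part (b)

Insert $\Pi_1$ after $Q_r$. Its range is contained in the span of basis strings of the following form. There is a cut $x$ with value in $[f_1,f_2]$ such that, for every group of every vertex $v$, the logical bits of its block differ on a sparse set from a concatenated codeword for $x_v$.

Call a decoder node *bad* if it is faulty or has at least two bad children. Leaves are not bad. We claim that a node which is neither bad nor marked by the sparse error outputs its correct bit. Indeed, it has at most $h$ marked children and at most one bad child. By induction, at most $h+1$ of its inputs are wrong, and the code corrects them. In particular, a root that is not bad outputs $x_v$.

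By Supplementary Lemma 4, the weights of the bad events for decoder nodes satisfy
$$w'\le\eta+(1+\eta)m^22^mw^2 .$$
For small $\eta$, they are all at most $2\eta$.

Call a group *bad* if its decoder root is bad, its parity gate is faulty, or its broadcast is bad. Let $\mathcal B$ be the event that the reference broadcast is bad or that more than a fraction $\alpha/2$ of the groups are bad. The constituent events depend on disjoint sets of firings. By Supplementary Lemmas 4 and 5, $\|\mathcal B\|\to0$ as $\eta\to0$, uniformly in $a,b,r$. Fix $\eta$ so that $\|\mathcal B\|\le\varepsilon/2$ and the earlier smallness conditions hold.

Consider a classical evaluation with fault set outside $\mathcal B$. At most a fraction $\alpha$ of the groups receive a reference bit different from the source bit. At most a fraction $\alpha/2$ of the groups are bad. In every other group, all but a fraction $\alpha$ of the exposed wires carry the parity of $x_v$ and the source bit.

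The string $y$ therefore differs from $y^x$, or from its complement, in at most $3\alpha N$ positions. Changing one position changes $\Phi$ by at most $4/N$. By (S7),
$$|\operatorname{val}_G(z)-\operatorname{val}_{G_0}(x)|\le12\alpha+3\alpha=\varepsilon .$$

Apply Supplementary Lemma 6(iii), with $\Pi$ the projector onto all such strings $y$, and remove $\Pi_1$ using (S8). The failure probability is at most $\varepsilon/2+2\varepsilon/5<\varepsilon$. This proves (b). ∎

## Supplementary Note 4 – Proof of Theorem 2

Set $\alpha=1/50$. Choose $\eta\le\alpha/30$ so that the bad event of any broadcast has weight at most $0.01$. Take $M$ and $C_0$ from Supplementary Lemma 6 for the kinds described next.

Build two loops, each with one layer of $2^b$ nodes at each of the $M$ phases. Node $v$ takes the majority of its $\Gamma_b$-neighbours in the preceding layer and outputs $d$ copies.

Each node of phase $0$ has an additional exposed output and an additional input. The additional input of node $v$, in either loop, comes from last-level node $v$ of one broadcast of height $b$, fed by a source. The phase-$0$ nodes of the two loops have different kinds. Both kinds allow three gates:

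- *hold* outputs the majority;
- *flip* outputs the negated majority;
- *load* outputs the additional input.

Join the exposed wires of the two loops by a $\Delta_1$-regular bipartite graph. The network has $O(2^b)$ nodes. We can thus choose a constant $\Delta_1$ such that, for all large $b$, core edges make up at least $98\%$ of the edges of $G$. Counting private qubits gives $n\ge2^{b+3}$, and also $n=O(2^b)$.

A block consists of $M$ steps, so $K=MK_0$. The first program loads at the end of block $b+2$ and otherwise holds. The second is identical, except that the second loop flips at the end of block $u$. Note that $u\ge\log_2n>b+2$.

Take the computation consisting of the source and broadcast firings that feed the load, together with all loop firings from the load onwards. Let $\mathcal B$ be the event that the broadcast is bad, or that more than a fraction $\alpha/2$ of some loop layer is faulty at some step. Supplementary Lemma 4 gives
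$$\|\mathcal B\|\le1.01\exp\big(2tM\,2^{-\alpha2^b/2}\big)-1.$$
This is at most $0.1$ if $t\le e^{c_1n}$, with $c_1$ small and $b$ large.

Outside $\mathcal B$, at most a fraction $2\alpha$ of each loaded layer is wrong, and (S2) preserves this bound. At the end, the first program therefore cuts at most a fraction $4\alpha$ of the core edges, and the second cuts at least a fraction $1-4\alpha$. The values of the full cuts are at most $0.1$ and at least $0.9$, respectively. By (S3), the two costs are at most $0.2$ and at least $0.8$.

The two parameter vectors differ only in the $2K$ angles of block $u$, and by at most $\pi$ in each. By the mean value theorem, one of the corresponding derivatives has magnitude at least $0.6/(2\pi K)$ somewhere on the segment between them. ∎

## Supplementary Note 5 – Proof of Corollaries 1, 2 and 3

**Corollary 1(i).** The semigroup is unital, so it acts linearly on Bloch vectors and does not increase their length. Suppose that a nonzero vector kept its length up to time $p$. By analyticity it would keep its length forever, contradicting relaxation. The Bloch matrix of $\mathcal N$ therefore has norm $q<1$.

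Up to unitaries before and after it, $\mathcal N$ is a Pauli channel with this parameter $q$ [24]. Supplementary Lemma 6 of Ref. [1] states that each layer of such noise contracts the sandwiched 2-Rényi divergence from $\mathbb 1/2^n$ by a factor $q^{2c}$. The relative entropy of the output with respect to $\mathbb 1/2^n$ is thus at most $nq^{2cL}$ bits.

Apply superadditivity to each of the $\Delta+1$ matchings, and use $|E|\ge n/2$. The relative entropy of an edge marginal with respect to $\mathbb 1/4$, averaged over edges, is then at most $2(\Delta+1)q^{2cL}$. The inequalities of Pinsker and Jensen give the stated bound.

For constant precision, output $1/2$ when $L$ exceeds a suitable constant. Otherwise evaluate each edge inside its light cone, which has constant size. ∎

**Corollary 1(ii).** Let $G_0$ be a single edge and take $\varepsilon=0.1$. Let $Q$ run an amplified BQP computation and cut the edge exactly when that computation accepts. Theorem 1(b), with $f_1=f_2=1$ or $f_1=f_2=0$, gives a cost of at least $0.81$ or at most $0.19$. ∎

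**Corollary 2.** On $\Theta$ we have $\widetilde C_t\ge f_1-2\varepsilon\ge\frac12+2\varepsilon$.

At $\boldsymbol\theta=0$, the last period consists of noise alone and lasts for a time at least $M\tau$. By (S4), whatever the state before that period,
$$\langle Z_uZ_v\rangle\ge(\operatorname{Tr}Z\sigma)^2-\eta/4\ge-\eta/4.$$

For small $\boldsymbol\theta$, remove the gates of the last period one at a time, from last to first. The observable, evolved backwards under noise alone, stays supported on $\{u,v\}$ and has norm at most one. Only gates touching $u$ or $v$ contribute, so the total change is $O(K\Delta\|\boldsymbol\theta\|_\infty)$. Since $\eta\le\varepsilon$, we have $\widetilde C_t\le\frac12+\varepsilon$ on a box $\Theta_0$ around zero that does not depend on $G$ or $t$.

Comparing two independent parameter points gives
$$\operatorname{Var}[\widetilde C_t]\ge\varepsilon^2\operatorname{vol}\Theta\operatorname{vol}\Theta_0=:c_5 .$$
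Each derivative has mean zero by periodicity. Every nonzero Fourier frequency on $(\mathbb R/\pi\mathbb Z)^{2K}$ has length at least $2$, so Parseval's identity gives the gradient bound.

Finally, the random points all miss $\Theta$ with probability at most $\varepsilon$. The shot at the first point in $\Theta$ fails with probability at most $\varepsilon$. ∎

**Corollary 3.** Apply Fact 3 with $\delta=\zeta/2$ to the problem of deciding whether an integer has a prime factor below a given bound. Every graph has a cut of value at least $1/2$. Inputs with $(16/17+\delta)f<1/2$ are therefore yes-instances and can be accepted immediately. For the others, $f>0.52\ge\frac12+4\varepsilon$.

Let $Q$ run Shor's algorithm with error at most $\varepsilon^2/100$ and, if it finds a witness, output the corresponding cut. This circuit can be constructed without knowing the factors. Build $G$ by Theorem 1, and assume that the construction succeeds.

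For a no-instance, part (a) gives $\operatorname{opt}(G)\le(16/17+\zeta/2)f+\varepsilon$. For a yes-instance, part (b) gives $\widetilde C_n(\boldsymbol\theta)\ge f-2\varepsilon$, and Corollary 2 applies with $f_1=f$. The assumed algorithm then finds a cut of value at least
$$\left(\tfrac{16}{17}+\zeta\right)f-2\varepsilon>\left(\tfrac{16}{17}+\tfrac\zeta2\right)f+\varepsilon,$$
because $\zeta f/2>\zeta/4>3\varepsilon$.

Accept when the returned cut exceeds the right-hand side. Yes-instances are accepted with probability at least $0.66$, and no-instances with probability at most $0.01$. Repetition and binary search then factor the integer. ∎

## Supplementary Note 6 – Proof of Proposition 1

For each single-qubit unitary $u$, choose a fixed state $\omega_u$ of the channel $\mathcal N(u\,\cdot\,u^\dagger)$. Suppose that all these states equal one state $\omega$. Since $\mathcal N$ is non-unital, $\omega\ne\mathbb 1/2$. The unitary orbit of $\omega$ then spans all matrices, and $\mathcal N$ maps the whole orbit to $\omega$. This would make $\mathcal N$ constant.

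There are therefore states $\omega_0\ne\omega_1$ and unitaries $u_0,u_1$ such that $\omega_i'=u_i\omega_iu_i^\dagger$ satisfies $\mathcal N(\omega'_i)=\omega_i$. In particular, $\omega_0'\ne\omega_1'$.

Put $\nu=n/2$. By Hoeffding's inequality there are complementary projectors $P_0,P_1$ with $\operatorname{Tr}[P_i\omega_i^{\otimes\nu}]\ge1-\delta^2$, where $\delta=e^{-\Omega(n)}$. Choose $P_0',P_1'$ in the same way for the states $\omega_i'^{\otimes\nu}$. The operator
$$A=P_0'u_0^{\otimes\nu}P_0+P_1'u_1^{\otimes\nu}P_1$$
is a contraction. For $Y_i=(\omega_i^{\otimes\nu})^{1/2}$, it satisfies $\|AY_i-u_i^{\otimes\nu}Y_i\|_2\le3\delta$.

Write $A=U|A|$ with $U$ unitary. Since $(\mathbb 1-|A|)^2\le\mathbb 1-|A|^2$, we have
$$\|(U-A)Y_i\|_2^2\le1-\|AY_i\|_2^2\le6\delta .$$
Consequently, for both values of $i$,
$$\big\|\mathcal N^{\otimes\nu}(U\omega_i^{\otimes\nu}U^\dagger)-\omega_i^{\otimes\nu}\big\|_1\le e^{-\Omega(n)}.$$

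Take the input $\omega_0'^{\otimes\nu}\otimes\omega_1'^{\otimes\nu}$, which the initial noise maps to $\omega_0^{\otimes\nu}\otimes\omega_1^{\otimes\nu}$. Let the first layer be
$$(U\otimes U)\exp\Big(-i\theta\sum_{j=1}^{\nu}\mathrm{SWAP}_{j,j+\nu}\Big),$$
and let every later layer be $U\otimes U$.

After $L$ layers, the first qubit is within $Le^{-\Omega(n)}$ of $\omega_0$ when $\theta=0$, and within the same distance of $\omega_1$ when $\theta=\pi/2$. Measure a Pauli operator whose expectations in $\omega_0$ and $\omega_1$ differ. For $L\le e^{c_3n}$ with $c_3$ small, the two costs differ by a positive constant. The mean value theorem completes the proof. ∎
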